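\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=teal,linkcolor=teal]{hyperref}

\theoremstyle{definition}
\mdfsetup{linecolor=gray!20,linewidth=2pt}
\newmdtheoremenv{theo}{Theorem}[section]
\newmdtheoremenv{defi}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
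\DeclareMathOperator*{\argmin}{arg\,min}
\title{\textbf{Faster than Linear: A Short Proof that sBDCA\\
Terminates for Least Trimmed Squares}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Least Trimmed Squares (LTS) regression amounts to minimising a concave function over a capped simplex. For this problem, Thormann, Vuong, Zemkoho and Nguyen introduced the successive Boosted Difference of Convex Functions Algorithm (sBDCA). Their main theorem states that the iterates converge to a Karush--Kuhn--Tucker (KKT) point, which is a local solution in the absence of ties, and that the rate is linear or sublinear depending on a \L ojasiewicz exponent. This paper gives an elementary and self-contained proof of the whole theorem. It rests on one inequality and on the fact that a polytope has finitely many faces. No constraint qualification, real-analytic geometry or rate recursion is needed. The conclusion is also stronger: even with zero tolerance, sBDCA stops after finitely many iterations.

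\medskip
\noindent\textbf{Keywords}: Least Trimmed Squares; Difference of Convex Functions Programming; Concave Minimisation; Gradient Projection; Finite Termination

\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}: 62F35; 65K05; 90C26
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

When a method for a linearly constrained problem converges and its projected gradients tend to zero, ``the iterates enter and remain in the face exposed by the negative gradient'' [\citet[p.~573]{burke1994}]. Usually, the method must then still optimise within this face. For a concave objective, however, no point of the face is worse than the limit, so a descent method has nothing left to gain. This observation leads to a short convergence proof for a recent algorithm in robust regression.

The following subsections first recall the regression problem and the theorem in question. They then review the available proof techniques and close with the contributions of this paper.

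\subsection{Least Trimmed Squares and DC Programming}

Let $\by\in\R^n$ be a response vector, let $\bX\in\R^{n\times p}$ be a design matrix with rows $\bx_i^\top$, and let $h$ be an integer with $1\le h<n$. The Least Trimmed Squares (LTS) estimator of \citet{rousseeuw1984} chooses $\bb\in\R^p$ to minimise the sum of the $h$ smallest squared residuals $(y_i-\bx_i^\top\bb)^2$. Assigning a weight to each observation and eliminating $\bb$ turns this into a concave minimisation over a polytope [cf.~\citet{giloni2002}; \citet{nguyen2010}].

\citet{thormann2026} treat this formulation with Difference of Convex Functions (DC) programming. Each iteration of their successive Boosted DC Algorithm (sBDCA) takes a projected gradient step and prolongs it as far as feasibility allows. Their main result, Theorem~3.2, has five parts: (i)--(ii) a descent inequality for each of the two steps, (iii) convergence of the objective values, (iv) convergence of a subsequence to a Karush--Kuhn--Tucker (KKT) point, which is a local solution if there is no tie at the trimming threshold, and (v) the \L ojasiewicz property with an exponent $\vartheta\in[\frac12,1)$, together with convergence of the iterates at a linear rate if $\vartheta=\frac12$ and at a sublinear rate otherwise.

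\subsection{Existing Approaches to the Convergence Analysis}

The difficulty lies in the last two parts. For (iv), \citet{thormann2026} pass to the limit in the KKT systems of the subproblems, and bound the multipliers through the Mangasarian--Fromovitz constraint qualification. For (v), they show with the Cayley--Hamilton Theorem that the objective is real-analytic, and apply the gradient inequality of \citet{lojasiewicz1965}. For the remaining derivation of the rates, they refer to \citet{aragon2018} and \citet{aragon2020}. An alternative route under linear constraints uses an error bound, and gives a linear rate for quadratic objectives [cf.~\citet[Section~4]{aragon2022}].

The closest analysis that avoids these tools is due to \citet[Theorems~3.12 and~3.14]{felzenszwalb2025}. They study projected subgradient steps for maximising a convex function over a compact convex set, and show that the accumulation points are stationary and form a connected set. Their proofs contain inequality (i) and the vector called $\bc_t$ below, but give neither convergence of the whole sequence nor a rate.

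Finite termination is classical for methods that move between finitely many candidates. Examples are the concentration steps of Fast-LTS [cf.~\citet{rousseeuw2006}], successive linearisation for concave programs [cf.~\citet{mangasarian1996}], and the DC algorithm for decompositions with a polyhedral component [cf.~\citet{phamdinh1997}]. These results do not cover sBDCA, whose iterates need not be vertices and whose DC components are both strongly convex. Finite termination is also known for the proximal point method on linear programs [cf.~\citet{rockafellar1976}]. The proof below combines the counting idea of the finite methods with the exposed faces of \citet{burke1994}, without invoking any of these results.

\subsection{Paper Contributions \& Outline}

This paper proves all five parts of the theorem from first principles. The main step is to note that the descent estimate for the projected point extends to a whole face containing that point. In an infinite run some face would recur infinitely often, and the estimate would then contradict strict descent. Hence sBDCA terminates, which implies both rates and leaves optimality to be checked at the last iterate only. We are not aware of an earlier statement of this termination result. The \L ojasiewicz property is no longer needed, but it is part of the original statement, so we verify it directly as well.

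Section~\ref{sec:lts} collects the required facts about the objective. Section~\ref{sec:dc} states the algorithm and proves the theorem, and Section~\ref{sec:conclusions} concludes.

\section{Least Trimmed Squares as a Minimum of Linear Functions}\label{sec:lts}

This section fixes the notation. The concave formulation of LTS reads
\begin{equation}\tag{$\mathcal{P}$}\label{eq:P}
  \underset{\bz\in\Delta_h}{\text{minimise}}\quad
  f(\bz):=\min_{\bb\in\R^p}\sum_{i=1}^n z_i\,(y_i-\bx_i^\top\bb)^2,
\end{equation}
where $\Delta_h:=\{\bz\in[0,1]^n \mid \sum_i z_i=h\}$ is the capped simplex, a polytope of diameter at most $\sqrt n$. On this set, $f$ is non-negative, and it is concave because it is a minimum of linear functions. With $\bZ:=\operatorname{diag}(\bz)$, a solution of the inner least squares problem and its squared residuals are
\begin{equation*}
  \bb(\bz):=(\bX^\top\bZ\bX)^{+}\bX^\top\bZ\by
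  \qquad\text{and}\qquad
  s_i(\bz):=\bigl(y_i-\bx_i^\top\bb(\bz)\bigr)^2,
\end{equation*}
where ${}^{+}$ denotes the pseudoinverse. Since $\bb(\bz)$ is optimal for the weights $\bz$ and admissible for any other weights $\bw$, we have
\begin{equation}\label{eq:major}
  f(\bz)=\bs(\bz)^\top\bz
  \qquad\text{and}\qquad
  f(\bw)\le\bs(\bz)^\top\bw
  \qquad\text{for all }\bz,\bw\in\Delta_h.
\end{equation}

On the open set $U:=\{\bz\in\R^n\mid\det(\bX^\top\bZ\bX)\ne0\}$, the same formulas define smooth functions $\bb(\bz)$, $\bs(\bz)$ and $f(\bz)=\bs(\bz)^\top\bz$. The chain rule and the normal equations give
\begin{equation*}
  \frac{\partial f(\bz)}{\partial z_i}
  =s_i(\bz)-2\Bigl(\frac{\partial\bb(\bz)}{\partial z_i}\Bigr)^{\!\top}
   \bX^\top\bZ\bigl(\by-\bX\bb(\bz)\bigr)=s_i(\bz),
\end{equation*}
so $\nabla f=\bs$ on $U$. Accordingly, $\bz\in\Delta_h$ is a KKT point of \eqref{eq:P} if there are $\lambda\in\R$ and $\mu_1,\ldots,\mu_{2n}\ge0$ with
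\begin{equation}\label{eq:kkt}
  s_i(\bz)-\mu_i+\mu_{n+i}+\lambda=0,\qquad
  \mu_i z_i=0,\qquad \mu_{n+i}(1-z_i)=0,\qquad i=1,\ldots,n.
\end{equation}
The DC programs of \citet{thormann2026} split $f$ as $\rho_t\norm{\bz}^2-\bigl(\rho_t\norm{\bz}^2-f(\bz)\bigr)$. All of them therefore have the same KKT points and local solutions as \eqref{eq:P}.

The original analysis takes place in the \emph{smooth setting}: its formulas for $f$ and $\nabla f$ use the inverse of $\bX^\top\bZ\bX$, and its proof uses the continuity of $\nabla f=\bs$ on $\Delta_h$. We also allow singular matrices, with $\bs$ in place of the gradient. Continuity of $\bs$ is then required only for local minimality, where it cannot be omitted [cf.~Appendix~\ref{sec:singular}].

\section{Convergence of DC Programming for Least Trimmed Squares}\label{sec:dc}

With this notation at hand, the first subsection states the algorithm and proves the theorem. The second subsection records which features of the problem the proof depends on.

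\subsection{The Algorithm and its Finite Termination}

Algorithm~\ref{alg:sbdca} shows sBDCA with zero tolerance and no iteration limit, the case to which asymptotic statements refer. A positive tolerance or an iteration limit merely truncates the run. The map $P_{\Delta_h}$ is the Euclidean projection onto $\Delta_h$.

\begin{algorithm}[H]
  \DontPrintSemicolon
  \KwIn{$\bz_0\in\Delta_h$ and $\rho_0,\rho_{\min},\rho_{\max},\nu>0$}
  \For{$t=0,1,2,\ldots$}{
    $\ty_t\gets P_{\Delta_h}\bigl(\bz_t-\frac{1}{2\rho_t}\,\bs(\bz_t)\bigr)$\;
    $\bd_t\gets\ty_t-\bz_t$\;
    \lIf{$\bd_t=\mathbf{0}$}{\Return $\bz_t$}
    $\bar\lambda_t\gets\max\{\bar\lambda\ge0\mid\ty_t+\bar\lambda\,\bd_t\in\Delta_h\}$\;
    $\bz_{t+1}\gets\ty_t+\bar\lambda_t\,\bd_t$\;
    $\rho_{t+1}\gets\min\{\max(\nu\rho_t,\rho_{\min}),\rho_{\max}\}$\;
  }
  \caption{sBDCA of \citet{thormann2026}}\label{alg:sbdca}
\end{algorithm}

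The maximum defining $\bar\lambda_t$ exists because $\Delta_h$ is compact and $\bd_t\neq\mathbf 0$. Moreover, $0<\rho_t\le\bar\rho:=\max\{\rho_0,\rho_{\max}\}$. If the algorithm stops at iteration $N$, we continue the sequences by $\bz_t=\ty_t=\bz_N$, $\bd_t=\mathbf 0$, $\bar\lambda_t=0$ and $\rho_t=\rho_N$ for $t\ge N$.

The last part of the theorem refers to the following property. \citet[Definition~3.2]{thormann2026} ask for the inequality only at critical points, whereas we establish it at all points of $U$.

\begin{defi}[\L ojasiewicz Property]
The function $f$ has the \textbf{\L ojasiewicz property} with exponent $\vartheta$ if for each $\bu\in U$ there is an $M>0$ such that
\begin{equation}\label{eq:loj}
  |f(\bz)-f(\bu)|^{\vartheta}\le M\,\norm{\nabla f(\bz)}
  \qquad\text{for all $\bz$ near $\bu$.}
\end{equation}
\end{defi}

In this context, a linear rate is a bound $\norm{\bz_t-\bz^*}=O(q^t)$ with $q\in(0,1)$, and the sublinear rate for $\vartheta\in(\frac12,1)$ is the bound $O(t^{-a})$ with $a=\frac{1-\vartheta}{2\vartheta-1}$ [cf.~\citet[Theorem~1]{aragon2018}]. Thus, each part of the next result contains the corresponding part of \citet[Theorem~3.2]{thormann2026}.

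\begin{theo}[Descent, Termination and Optimality of sBDCA]\label{theo:main}
For every input, Algorithm~\ref{alg:sbdca} has the following properties.
\begin{enumerate}
  \item[(i)] $f(\ty_t)\le f(\bz_t)-2\rho_t\norm{\bd_t}^2$ for all $t\ge0$.
  \item[(ii)] $f(\bz_{t+1})\le f(\ty_t)-2\rho_t\bar\lambda_t\norm{\bd_t}^2$ for all $t\ge0$.
  \item[(iii)] The values $f(\bz_t)$ decrease monotonically to a limit $f^*$.
  \item[(iv)] The algorithm \textbf{stops at some finite iteration} $N$, and $\bz^*:=\bz_N$ is a KKT point of \eqref{eq:P}. Suppose further that the $h$th and $(h+1)$th smallest entries of $\bs(\bz^*)$ differ, and that $\bs:\Delta_h\to\R^n$ is continuous at $\bz^*$, as it always is in the smooth setting. Then $\bz^*$ is a strict local solution of \eqref{eq:P}.
  \item[(v)] For all $q\in(0,1)$ and $a>0$ there is a $C>0$ such that
  \begin{equation*}
    \norm{\bz_t-\bz^*}\le C\min\{q^t,t^{-a}\}\qquad\text{for all }t\ge1.
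  \end{equation*}
  Moreover, $f$ has the \L ojasiewicz property with every exponent $\vartheta\in(0,1)$.
\end{enumerate}
\end{theo}

\begin{proof}
Put $\bc_t:=\bs(\bz_t)+2\rho_t\bd_t$. The projected point $\ty_t$ minimises $\bw\mapsto\rho_t\norm{\bw-\bz_t+\frac{1}{2\rho_t}\bs(\bz_t)}^2$ over the convex set $\Delta_h$, and the gradient of this function at $\ty_t$ is $\bc_t$. Hence $\bc_t^\top(\bw-\ty_t)\ge0$ for all $\bw\in\Delta_h$, that is,
\begin{equation*}
  \ty_t\in F_t:=\argmin_{\bw\in\Delta_h}\ \bc_t^\top\bw .
\end{equation*}
The set $F_t$ is a face of $\Delta_h$, namely the convex hull of the minimising vertices. In particular, only finitely many different sets $F_t$ can occur. Every $\bw\in F_t$ satisfies $\bc_t^\top(\bw-\bz_t)\le0$, so \eqref{eq:major} gives
\begin{equation}\label{eq:face}
  f(\bw)\le f(\bz_t)+\bs(\bz_t)^\top(\bw-\bz_t)
        \le f(\bz_t)-2\rho_t\,\bd_t^\top(\bw-\bz_t)
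  \qquad\text{for all }\bw\in F_t .
\end{equation}

\begin{enumerate}
\item[(i)] Take $\bw=\ty_t$ in \eqref{eq:face}.

\item[(ii)] Since $(1+\bar\lambda_t)\ty_t=\bz_{t+1}+\bar\lambda_t\bz_t$, concavity gives $(1+\bar\lambda_t)f(\ty_t)\ge f(\bz_{t+1})+\bar\lambda_t f(\bz_t)$. With (i), this yields
\begin{equation*}
  f(\bz_{t+1})-f(\ty_t)\le\bar\lambda_t\bigl(f(\ty_t)-f(\bz_t)\bigr)
  \le-2\rho_t\bar\lambda_t\norm{\bd_t}^2 .
\end{equation*}

\item[(iii)] By (i) and (ii),
\begin{equation}\label{eq:descent}
  0\le 2\rho_t\norm{\bd_t}^2\le f(\bz_t)-f(\bz_{t+1}).
\end{equation}
As $f\ge0$ on $\Delta_h$, the values $f(\bz_t)$ decrease to a limit $f^*$.

\item[(iv)] \emph{Termination.} Suppose that $\bd_t\ne\mathbf 0$ for all $t$. By \eqref{eq:descent}, the values then decrease strictly, so $f(\bz_t)>f^*$ for all $t$. Also by \eqref{eq:descent}, $\norm{\rho_t\bd_t}^2\le\bar\rho\,\rho_t\norm{\bd_t}^2\to0$. Fix an index $k$ such that $F_t=F_k$ for infinitely many $t$. For these $t$, we may take $\bw=\ty_k$ in \eqref{eq:face}. Together with (ii) and the Cauchy--Schwarz inequality, this gives
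\begin{equation*}
  f(\bz_{k+1})\le f(\ty_k)\le f(\bz_t)+2\sqrt n\,\norm{\rho_t\bd_t}.
\end{equation*}
The right-hand side tends to $f^*$, so $f(\bz_{k+1})\le f^*$. This is a contradiction.

\emph{KKT conditions.} At the final iteration, $\bd_N=\mathbf 0$. Thus $\bc_N=\bs^*:=\bs(\bz^*)$, and $\bz^*=\ty_N$ minimises $\bw^\top\bs^*$ over $\bw\in\Delta_h$. Let $\tau:=\max\{s_j^*\mid z_j^*>0\}$. If $s_i^*>\tau$, then $z_i^*=0$ by the definition of $\tau$. If $s_i^*<\tau$, then $z_i^*=1$, because otherwise moving a little weight to $i$ from an index attaining the maximum would lower $\bw^\top\bs^*$. Therefore, \eqref{eq:kkt} holds with
\begin{equation*}
  \lambda=-\tau,\qquad \mu_i=\max\{s_i^*-\tau,0\},\qquad
  \mu_{n+i}=\max\{\tau-s_i^*,0\}.
\end{equation*}

\emph{Local minimality.} Under the additional assumptions, let $S$ index the $h$ smallest entries of $\bs^*$. By continuity, $\max_{i\in S}s_i(\bz)<\min_{j\notin S}s_j(\bz)$ for all $\bz\in\Delta_h$ near $\bz^*$. For such $\bz$, the indicator vector of $S$ is the unique minimiser of $\bs(\bz)^\top\bw$ over $\bw\in\Delta_h$, since every other feasible $\bw$ arises from it by moving weight out of $S$. The case $\bz=\bz^*$ shows that this indicator vector is $\bz^*$. For $\bz\ne\bz^*$, it then follows from \eqref{eq:major} that
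\begin{equation*}
  f(\bz)=\bs(\bz)^\top\bz>\bs(\bz)^\top\bz^*\ge f(\bz^*).
\end{equation*}

\item[(v)] The distance $\norm{\bz_t-\bz^*}$ is at most $\sqrt n$ and vanishes for $t\ge N$. So the bound holds with $C=\sqrt n\,\max\{q^{-N},N^a\}$.

Finally, let $\bu\in U$ and $\vartheta\in(0,1)$. If $\nabla f(\bu)\neq\mathbf 0$, then \eqref{eq:loj} holds with $M=1$, because its left-hand side tends to zero as $\bz\to\bu$ while its right-hand side has a positive limit. If $\nabla f(\bu)=\bs(\bu)=\mathbf 0$, then $\by=\bX\bb(\bu)$. In that case $\bb(\bz)=\bb(\bu)$ and $f(\bz)=0$ for all $\bz\in U$, and \eqref{eq:loj} holds trivially. \qedhere
\end{enumerate}
\end{proof}

\subsection{Scope of the Argument}

The termination proof uses only that the feasible set is a polytope, that $f$ is bounded below on it and satisfies the first inequality in \eqref{eq:face}, that $\rho_t$ is bounded above, and that $f(\bz_{t+1})\le f(\ty_t)$. It therefore applies to any real-valued concave function on a polytope, with an arbitrary supergradient at $\bz_t$ in place of $\bs(\bz_t)$ and the diameter in place of $\sqrt n$. The line search may be omitted or replaced by any feasible update that does not increase $f$. In particular, termination needs no assumption on ties, no strict complementarity and no bound on $\bar\lambda_t$.

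\section{Conclusions}\label{sec:conclusions}

This paper gave an elementary proof of the convergence theorem of \citet{thormann2026}. Inequality \eqref{eq:face} yields descent when it is evaluated at the current projected point, and termination when it is evaluated at an earlier projected point on the same face. As a result, the distinction between a linear and a sublinear case disappears: every run of sBDCA reaches a KKT point exactly.

Two questions are left for future research. First, the proof gives no explicit bound on the number of iterations $N$, and the constant in the rate depends on the run. Second, Theorem~\ref{theo:main}, like the original result, concerns sBDCA without preconditioning. It would be interesting to know whether a similar argument controls the preconditioned phase of the second algorithm of \citet{thormann2026}.

\appendix

\section{Singular Weighted Designs}\label{sec:singular}

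Section~\ref{sec:lts} extended the smooth setting by allowing $\bX^\top\bZ\bX$ to be singular. This appendix shows that, in the extended setting, the absence of ties alone does not imply local minimality. Let $n=3$, $p=h=2$, and
\begin{equation*}
  \bX=\begin{bmatrix}1&0\\1&0\\1&1\end{bmatrix},\qquad
  \by=\begin{bmatrix}1\\-1\\2\end{bmatrix},\qquad
  \bz_0=\begin{bmatrix}1\\1\\0\end{bmatrix}.
\end{equation*}
Then $\bb(\bz_0)=\mathbf 0$ and $\bs(\bz_0)=[1,1,4]^\top$, so the second and third smallest squared residuals differ. Since $\bz_0$ minimises $\bs(\bz_0)^\top\bw$ over $\Delta_2$, the projection returns $\bz_0$ and the algorithm stops there with $f(\bz_0)=2$. However, the coefficient vector $[0,2]^\top$ has squared residuals $[1,1,0]^\top$, which gives
\begin{equation*}
  f\bigl([1-\delta,\,1-\delta,\,2\delta]^\top\bigr)\le2-2\delta<f(\bz_0)
  \qquad\text{for all }\delta\in(0,\tfrac12].
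\end{equation*}
Thus $\bz_0$ is not a local solution. The continuity of $\bs$, which the original analysis presupposes, therefore cannot be dropped from the last claim of Theorem~\ref{theo:main}(iv).

\end{document}
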